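# Surpassing a Black-box Teacher with Optimal Label Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In black-box teaching, an active learner may ask how far any hypothesis is from a teaching hypothesis $h^{\mathcal T}$. Cao et al. (2022) studied a teacher at disagreement $\epsilon$ from the optimal hypothesis $h^*$. After $T$ rounds they obtain error about $R(h^*)+\epsilon+2\Delta_T$ from about $4\theta T(R(h^*)+\epsilon)$ labels, where $\Delta_T=\tilde O(T^{-1/2})$ and $\theta$ is the disagreement coefficient. We give a learner that does not know $\epsilon$ and improves both bounds: 1) its error is $R(h^*)+O(\sqrt\epsilon\,\Delta_T)$ for every bounded loss, and 2) its leading label term is $O(TR(h^*))$ for metric, squared and margin losses.

We then determine the minimax label complexity of teaching up to constants, for small excess error $\alpha$ and large finite classes. With noise level $\nu\ge\epsilon$ and disagreement coefficient $\vartheta$ at the teacher, it is
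$$\Theta\Big(\frac{\epsilon\min\{\nu,\vartheta\epsilon\}}{\alpha^2}\log\frac{|\mathcal H|}{\delta}\Big).$$
For $\epsilon\ll\nu$ this is below the rate $\nu^2/\alpha^2$ that is optimal without a teacher. We also determine the price of not knowing $\epsilon$. The costs of teacher qualities below $\nu/\vartheta$ add up, while above this threshold only the largest cost is paid.

**Keywords:** Black-box Teaching, Active Learning, Hypothesis Pruning, Label Complexity, Minimax Bounds.

## 1. Introduction

Importance weighted active learning (IWAL; Beygelzimer et al., 2009) queries labels where the candidate hypotheses disagree and prunes the hypotheses with large estimated error. Cao et al. (2022) added a teacher who reports its disagreement with a hypothesis, and used this feedback to reduce the pruning slack by a factor of at most two.

Their guarantee stops at the level of the teacher. Their learner works in a class whose best member is $h^{\mathcal T}$, and in such a class the hypothesis with the smallest feedback has error $R(h^{\mathcal T})$ before any label is seen. Labels are needed only to do better than the teacher.

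We ask how many labels this takes. The benchmark is now stronger than IWAL, because Hanneke (2025) removed the disagreement coefficient from the leading term for binary classification without a teacher. Our contributions are the following.

- We give an anytime learner that converges to $R(h^*)$. The teacher's bias multiplies the convergence rate instead of being added to it.
- We prove matching upper and lower bounds on the label complexity of teaching. The leading term is smaller than the optimal teacher-free term by a factor of at least $\nu/\epsilon$.
- We characterize the accuracies that one learner can guarantee simultaneously for teachers of different qualities.

**Organization.** Section 2 states the results and Section 3 discusses earlier work. Section 4 builds a sampling procedure. Section 5 uses it for anytime teaching and Section 6 for the minimax bounds. Section 7 concludes. The proofs are in Appendix A.

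**Notation.** The class $\mathcal H$ of maps $\mathcal X\to\mathcal Z$ is finite, with $|\mathcal H|\le N$ and $N\ge2$. The loss is $\ell:\mathcal Z\times\mathcal Y\to[0,1]$, and $R(h)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(h(x),y)$. We fix a minimizer $h^*$ of $R$ in $\mathcal H$ and write $R^*=R(h^*)$. A learner is *proper* if its output lies in $\mathcal H$.

Examples $(x_t,y_t)$ arrive i.i.d. The learner sees $x_t$ and queries $y_t$ with probability $p_t(x_t)$, where the function $p_t$ depends on the past. As in Cao et al., the label complexity after $T$ rounds is $\tau_T=\sum_{t\le T}\mathbb E_x\,p_t(x)$. For $\delta\in(0,1)$, put
$$\Delta_T=\sqrt{(2/T)\log\big(2T(T+1)N^2/\delta\big)}.$$

Let $d(z,z')=\sup_y|\ell(z,y)-\ell(z',y)|$ and $d_x(h,h')=d(h(x),h'(x))$. The two usual disagreements are the pseudometrics
$$\mathcal L(h,h')=\mathbb E\,d_x(h,h'),\qquad \rho(h,h')=\mathbb E\,|\ell(h(x),y)-\ell(h'(x),y)|.$$
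They satisfy $|R(h)-R(h')|\le\rho(h,h')\le\mathcal L(h,h')$. The disagreement coefficient used by Cao et al., and a version centered at an arbitrary predictor $g$, are
$$\theta=\sup_{r>0}\frac1r\,\mathbb E\max_{h\in\mathcal H:\,\rho(h,h^*)\le r}d_x(h,h^*),\qquad
\theta_g=1\vee\sup_{r>0}\frac1r\,\mathbb E\max_{h\in\mathcal H:\,\mathcal L(h,g)\le r}d_x(h,g).$$
All functions are assumed measurable. Empty maxima and $0/0$ are zero. The letters $C,c$ denote positive universal constants.

## 2. Main Theoretical Results

**Main Progress.** Up to how the bounded feedback terms are written, the main theorem of Cao et al. reads
$$R(\hat h_T)\le R^*+\epsilon+O(\Delta_T),\qquad \tau_T\le4\theta T(R^*+\epsilon)+O(\theta T\Delta_T).\tag{1}$$
Here $N$ bounds the size of the class on which their learner runs. Their self-improving variant replaces $\epsilon$ by a data-dependent quantity that is not shown to vanish. We remove $\epsilon$ as an additive term from both bounds, remove $\theta$ from the leading term, and prove optimality.

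**Main Assumption.** The teacher holds a predictor $h^{\mathcal T}$, which need not lie in $\mathcal H$. The learner can obtain the feedback $\mathcal F(h)=\mathcal L(h^{\mathcal T},h)$ for every $h\in\mathcal H$, at no label cost. We write $\epsilon=\mathcal F(h^*)$.

Some label bounds involve a constant of the loss. Fix a map $z\mapsto y_z$ that assigns a label to each prediction. We call $\kappa\ge1$ an *imputation constant* if, for all $z,z',y$,
$$\big(\ell(z',y)-\ell(z,y)-\ell(z',y_z)+\ell(z,y_z)\big)^2\le4\kappa\,d(z,z')\,\ell(z,y).\tag{2}$$
One can take $\kappa=1$ for the squared loss and for every metric loss, including the multiclass 0–1 loss (Section 4.1). Statements that do not mention $\kappa$ do not require (2).

**Main Technique.** We impute every label from the surviving hypothesis closest to the teacher, and use queries only to correct the imputation. Each hypothesis has a weight that grows with the observed variance of its correction, and these weights determine the query probability. The total weight is a moving average whose inputs have mean at most $\kappa$ times the error of the imputing hypothesis. A single budget of order $TR^*$ therefore controls the variance at all distances from the teacher.

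**Main Theorem 1.** *Let $\bar\theta=\max\{\theta_g:g\in\mathcal H,\ \mathcal F(g)\le\epsilon\}$. Algorithm 2 is proper and needs no knowledge of $\epsilon$, $R^*$, $T$, the marginal distribution, or any disagreement coefficient. With probability at least $1-\delta$, it never prunes $h^*$, and the following hold for all $T\ge1$.*

*1) The generalization error satisfies*
$$R(\hat h_T)\le R^*+C\sqrt\epsilon\,\Delta_T.$$

*2) The label complexity satisfies $\tau_T\le2\theta TR^*+C\theta T\Delta_T$. Under (2) it also satisfies*
$$\tau_T\le2\kappa TR^*+C\big(\kappa+\sqrt{\bar\theta}\,\big)T\Delta_T.$$

*3) (Self-improvement.) In 1), $\epsilon$ may be replaced by the $\mathcal L$-diameter of $\{h\in\mathcal H:R(h)\le R^*+C\Delta_T\}$. For a metric loss and any teacher, $R(\hat h_T)\le R^*+C(\sqrt{R^*}\Delta_T+\Delta_T^2)$.*

**Teachers of unknown quality.** A learner may be required to be more accurate when its teacher is better. To formalize this, fix $\nu\le1$, $\vartheta\ge1$, and levels and targets
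$$0<\epsilon_1<\dots<\epsilon_J\le\nu,\quad \epsilon_{j+1}\ge2\epsilon_j,\qquad 0<\alpha_1\le\dots\le\alpha_J,\quad\alpha_j\le\epsilon_j.$$
An instance $(\mathcal H,\mathcal D,h^{\mathcal T})$ is *admissible* if $|\mathcal H|\le N$, $R^*\le\nu$, $\theta_{h^{\mathcal T}}\le\vartheta$ and $\epsilon\le\epsilon_J$. A learner *meets the targets* if, on every admissible instance, with probability at least $1-\delta$,
$$R(\hat h)\le R^*+\alpha_j\quad\text{for the least $j$ with }\epsilon\le\epsilon_j.$$
Call level $j$ *close* if $\vartheta\epsilon_j\le\nu$, and *loose* otherwise. Define
$$K_j=\frac{\epsilon_j\min\{\nu,\vartheta\epsilon_j\}}{\alpha_j^2},\qquad K=\sum_{j\text{ close}}K_j+\max_{j\text{ loose}}K_j,$$
and the lower-order term
$$K'=\min\Big\{\max_{j\text{ loose}}\frac1{\alpha_j},\ \sum_{j\text{ loose}}\frac{\vartheta\epsilon_j}{\alpha_j}\Big\}.$$

**Main Theorem 2.** *1) Under (2), a proper learner meets the targets with at most $C(\kappa K+K')\log(N/\delta)$ labels.*

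*2) Suppose $\vartheta\ge4$, $\delta\le1/8$, $N\ge\max\{2^{20},(\vartheta J)^2\}$, and $\alpha_j\le\epsilon_j/400$ for all $j$. In each of the following cases, a learner that meets the targets makes at least $cK\log(N/\delta)$ queries in expectation on some admissible instance:*

- *(a) the loss is the binary 0–1 loss and the learner is proper;*
- *(b) the loss is a suitable metric, depending on $N$, and the learner is arbitrary.*

*For the binary 0–1 loss and arbitrary learners, the lower bound $cK\log(1/\delta)$ holds. All three bounds hold even if the learner knows $h^{\mathcal T}$ and the marginal distribution and may query any point repeatedly.*

We have $K'\le K$ if $\vartheta\sum_{j\text{ loose}}\alpha_j\le\nu$, because $\vartheta\epsilon_j/\alpha_j=(\vartheta\alpha_j/\nu)K_j$ at loose levels. The same holds if $\alpha_j\le\nu\epsilon_j$ at the first loose level. In either case the minimax label complexity in (a) and (b) is $\Theta(K\log(N/\delta))$.

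## 3. Related Work

### 3.1 Active Learning

**Label complexity.** Cortes et al. (2019) refined IWAL using the disagreement $\mathcal L$. For binary classification, variance-sensitive disagreement methods have leading term $\theta\nu^2/\alpha^2$ (Dasgupta et al., 2007; Hanneke, 2014). Hanneke (2025) obtained $\nu^2/\alpha^2$, matching the lower bounds of Kääriäinen (2006) and Beygelzimer et al. (2009).

The table compares leading terms for binary classification with $\alpha\ll\epsilon\le\nu$. It omits dimension and logarithmic factors.

| Method | Labels for excess error $\alpha$ |
|---|---|
| IWAL | $\theta\nu/\alpha^2$ |
| Cao et al. (2022) | no guarantee for $\alpha<\epsilon$ |
| Hanneke (2025), no teacher | $\nu^2/\alpha^2$ |
| Known active and passive bounds applied to $\{\mathcal F\le\epsilon\}$, with $\epsilon$ known | $\min\{\nu^2,\vartheta\epsilon^2,\epsilon\}/\alpha^2$ |
| Main Theorem 2, upper and lower bound | $\epsilon\min\{\nu,\vartheta\epsilon\}/\alpha^2$ |

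For example, if $\epsilon=\nu^2$ and $\vartheta=\nu^{-2}$, the last two rows are $\nu^2/\alpha^2$ and $\nu^3/\alpha^2$. Hanneke's theorem remains stronger in two respects: it covers infinite VC classes, and its lower-order term can be smaller than ours.

**Techniques.** Several of our ingredients come from earlier work.

- Charging queries to the error of a good hypothesis, instead of to the disagreement region, is central in Hanneke (2025).
- One variance constraint per hypothesis, together with a floor on the query probability, appears in Huang et al. (2015).
- Enforcing constraints by multiplicative weights is standard (Arora et al., 2012). Castro et al. (2023) derive query probabilities from a weighted vote of experts.
- Imputation with an importance-weighted correction is the doubly robust estimator of Robins et al. (1994). It has been used for label collection by Y. Chen et al. (2022) and by Zrnic and Candès (2024).

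Our lower bound sums testing costs over independent cells, as in best-arm identification (Mannor and Tsitsiklis, 2004). Case (b) adapts the grouped-arm construction of H. Chen et al. (2023).

### 3.2 Machine Teaching

Liu et al. (2018) and Dasgupta et al. (2019) study teachers who select examples for a black-box learner. We use the model of Cao et al. (2022), in which the teacher only reports disagreement. Zhang and Chaudhuri (2015) study a different kind of help, a weak labeler.

For certifying an update between two models that disagree on mass $\epsilon$, Balachandran (2026) proves the rate $\tilde\Theta(\epsilon^2/\alpha^2)$. This is the analogue of our case $J=1$, $\vartheta=O(1)$.

## 4. Error Disagreement-based Sampling

### 4.1 Imputed Labels

Let $\xi$ be the quantity that is squared in (2). Always $|\xi|\le2d(z,z')\le2$.

- **Metric losses.** Here $\mathcal Z=\mathcal Y$, and we take $y_z=z$. The triangle inequality gives $|\xi|\le2\ell(z,y)$, so $\kappa=1$.
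- **Squared loss on $[0,1]$.** With $y_z=z$ we have $\xi=2(z'-z)(z-y)$. Since $d(z,z')\ge|z-z'|$, again $\kappa=1$.
- **Margin losses.** Let $\ell(z,y)=\phi(yz)$ for $y=\pm1$, with $\phi$ non-increasing and $\phi(0)>0$. Take $y_z=\operatorname{sign}z$. Either $y=y_z$ and $\xi=0$, or $\ell(z,y)\ge\phi(0)$. Hence $\kappa=1/\phi(0)$. For the normalized logistic loss in the experiments of Cao et al., this is $\kappa=3$.

### 4.2 Sampling Algorithm

The sampler receives a set $V\subseteq\mathcal H$, an anchor $g\in V$, a length $n$, and a parameter $\Lambda\ge1$. Put $\eta=\sqrt{\Lambda/n}$. It also receives positive numbers $r_h,v_h$ for $h\in V$, which should satisfy
$$\mathcal L(h,g)\le r_h\le v_h,\qquad \eta^2\le v_h.\tag{3}$$
The number $v_h$ is the variance we are willing to tolerate for $h$.

Write $d_h(x)=d_x(h,g)$ and $D(x)=\max_{h\in V}d_h(x)$. Split each loss difference into an imputed part and a residual:
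$$f_h(x)=\ell(h(x),y_{g(x)})-\ell(g(x),y_{g(x)}),\qquad \xi_h(x,y)=\ell(h(x),y)-\ell(g(x),y)-f_h(x).$$
Then $|f_h|\le d_h$ and $|\xi_h|\le2d_h$.

**Algorithm 1 (sampler).** Set $w_1(h)=r_he^{-\Lambda}$. For $t=1,\dots,n$:

1. Define
$$q_t(x)=\eta\max_{h\in V}\frac{d_h(x)}{\sqrt{v_h}}+\sum_{h\in V}w_t(h)\frac{d_h(x)}{v_h},\qquad p_t(x)=\min\{D(x),q_t(x)\}.$$
2. Receive $x_t$, draw $Q_t\sim\mathrm{Bernoulli}(p_t(x_t))$, and query $y_t$ if $Q_t=1$.
3. Let $I_t=\mathbf 1[q_t(x_t)<D(x_t)]$. For each $h\in V$, set
$$U_t(h)=\frac{Q_t\,\xi_h(x_t,y_t)}{p_t(x_t)},\qquad u_t(h)=\frac{I_t\,\eta^2U_t(h)^2}{4v_h},\qquad w_{t+1}(h)=w_t(h)\frac{1+u_t(h)}{1+\eta^2}.$$

Return $L(h)=\frac1n\sum_{t=1}^n\big(f_h(x_t)+U_t(h)\big)$ for each $h\in V$.

### 4.3 Sampling Guarantees

For $G\subseteq V$, let $s_G(x,y)=\max_{h\in G}\xi_h(x,y)^2/(4d_h(x))$ and $\sigma(G)=\mathbb E\,s_G$. Then
$$s_G\le\max_{h\in G}d_h,\qquad\text{and under (2),}\quad\sigma(G)\le\kappa R(g).\tag{4}$$

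**Lemma 3.** *Assume (3) and fix a partition $\mathcal G$ of $V$. With probability at least $1-6|V|e^{-\Lambda}$, the following hold.*

*1) For every $h\in V$, $\ |L(h)-R(h)+R(g)|\le15\eta\sqrt{v_h}$.*

*2) The label complexity $\tau=\sum_{t\le n}\mathbb E_x\,p_t(x)$ satisfies*
$$\tau\le n\eta\,\mathbb E\max_{h\in V}\frac{d_h}{\sqrt{v_h}}+n\sum_{G\in\mathcal G}\Big(\max_{h\in G}\frac{r_h}{v_h}\Big)\Big(2\sigma(G)+\eta\max_{h\in G}\sqrt{v_h}+e^{-\Lambda}\sum_{h\in G}r_h\Big).\tag{5}$$

The partition is used only in the analysis.

## 5. Black-box Teaching with Self-improvement

**Algorithm 2.** Set $H_1=\mathcal H$. For each $k$, let $g_k$ minimize $\mathcal F$ over $H_k$, and put
$$n_k=2^{k-1},\qquad\Lambda_k=\log(8N2^k/\delta),\qquad\eta_k=\sqrt{\Lambda_k/n_k}.$$
Epoch $k=1,2,\dots$ lasts $2n_k$ rounds.

1. **Disagreement estimation.** Observe $n_k$ inputs without querying. For $h\in H_k$, let $\hat{\mathcal L}_h$ be the average of $d_x(h,g_k)$ over them. Set $r_h=v_h=2\hat{\mathcal L}_h+2\eta_k^2$.
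2. **Query.** Run Algorithm 1 on the next $n_k$ rounds with $V=H_k$, $g=g_k$ and $\Lambda=\Lambda_k$.
3. **Hypothesis pruning.** With $a_h=15\eta_k\sqrt{v_h}$, set
$$H_{k+1}=\{h\in H_k:\ L(h)-a_h\le L(h')+a_{h'}\text{ for all }h'\in H_k\}.$$

If $k$ epochs are complete at time $T$, the output is $\hat h_T=g_{k+1}$.

**Pruning speed.** The slack is of order $\sqrt{\mathcal L(h,g_k)}\,\Delta_T+\Delta_T^2$. It shrinks near the anchor, whereas the slack $(1+\mathcal F)\Delta_T$ of Cao et al. is never below $\Delta_T$.

**Self-improvement.** When the data refute the anchor, the closest surviving hypothesis replaces it. Since $h^*$ survives, every anchor stays within $\epsilon$ of the teacher, which gives the factor $\sqrt\epsilon$. Since the anchor survives, its error tends to $R^*$, which removes $\epsilon$ from the leading label term. No convexity of the loss is needed.

## 6. Optimal Label Complexity of Teaching

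The learner of Main Theorem 2 is a single call to the sampler.

**Algorithm 3.** Let $V=\{h\in\mathcal H:\mathcal F(h)\le\epsilon_J\}$, and let $g$ minimize $\mathcal F$. For $h\in V$, let $j(h)$ be the least $j$ with $\mathcal F(h)\le\epsilon_j$. Run Algorithm 1 with
$$\Lambda=\log\frac{7N}\delta,\qquad n=\Big\lceil1800\Lambda\max_j\frac{\epsilon_j}{\alpha_j^2}\Big\rceil,\qquad r_h=2\epsilon_{j(h)},\qquad v_h=\frac{\alpha_{j(h)}^2}{900\eta^2}.$$
Return a minimizer of $L(h)+\alpha_{j(h)}/2$.

**The price of unknown quality.** Suppose $K'\le K$, and choose targets for which all $K_j$ are equal. Each level alone then needs the same budget. By Main Theorem 2, any number of loose levels can be served together within a constant multiple of that budget. Serving $J$ close levels together requires order $J$ times the budget.

**Optimality of Main Theorem 1.** In Main Theorem 2, take $J=1$, $\vartheta=4\nu/\epsilon_1$ and $\alpha_1=C\sqrt{\epsilon_1}\Delta_T$. Assume the hypotheses of its part 2; the condition on $\alpha_1$ becomes $\Delta_T\le c\sqrt{\epsilon_1}$. In cases (a) and (b), any learner with the error guarantee of Main Theorem 1 then needs
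$$c\,\nu T\,\frac{\log(N/\delta)}{\log(NT/\delta)}$$
labels on some instance with $R^*\le\nu$. So the leading term $TR^*$ has the optimal worst-case order when $T$ is polynomial in $N/\delta$.

**The condition on the loss.** For arbitrary bounded losses, the rate $\epsilon\nu/\alpha^2$ is not attainable by proper learners. Appendix A.5 gives an example, so a condition such as (2) is needed.

## 7. Conclusion

A black-box teacher lets an active learner converge to the optimal hypothesis, and it reduces the optimal leading label term from $\nu^2/\alpha^2$ to $\epsilon\min\{\nu,\vartheta\epsilon\}/\alpha^2$.

Our results concern finite classes, and the constants are large and not optimized. We have not determined the minimax rate when $K'\gg K$. For improper learners under the binary 0–1 loss, our lower bound has $\log(1/\delta)$ where the upper bound has $\log(N/\delta)$.

## Appendix A. Proof

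Let $\mathbb E_t$ denote expectation given the rounds before $t$. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$.

On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence, for an adapted sequence $X_t\in[0,1]$, each of the following fails with probability at most $e^{-\Lambda}$:
$$\sum_tX_t\le2\sum_t\mathbb E_tX_t+\Lambda,\qquad\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\Lambda.\tag{6}$$

### A.1 Proof of Lemma 3

If $p_t(x)=0$, then $D(x)=0$ and all residuals at $x$ vanish. Therefore
$$\mathbb E_t[f_h(x_t)+U_t(h)]=R(h)-R(g).$$
If $I_t=1$, then $p_t(x_t)=q_t(x_t)\ge\eta d_h(x_t)/\sqrt{v_h}$. Thus $|I_tU_t(h)|\le2\sqrt{v_h}/\eta$ and $0\le u_t(h)\le1$.

**The weights.** For $G\subseteq V$, put
$$W_t=\sum_{h\in G}w_t(h),\qquad S_t=\eta^{-2}\sum_{h\in G}w_t(h)u_t(h).$$
Evaluating all functions at $(x_t,y_t)$, and using $p_t=q_t$ when $I_t=1$, we get
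$$S_t=\frac{I_tQ_t}{p_t^2}\sum_{h\in G}w_t(h)\frac{\xi_h^2}{4v_h}\le\frac{I_tQ_t\,s_G}{p_t^2}\sum_{h\in G}w_t(h)\frac{d_h}{v_h}\le\frac{I_tQ_t\,s_G}{p_t}.$$
By (4) and the first term of $q_t$, it follows that
$$\mathbb E_tS_t\le\sigma(G),\qquad0\le S_t\le\max_{h\in G}\sqrt{v_h}/\eta.\tag{7}$$
With $\beta=1/(1+\eta^2)$, the update rule gives
$$W_{t+1}=\beta W_t+(1-\beta)S_t.\tag{8}$$

**Part 1.** Fix $h$ and take $G=\{h\}$. We have $\sigma(G)\le r_h$ and $w_1(h)\le r_h$, so (7) and (8) give $\mathbb E\,w_{n+1}(h)\le r_h$. By Markov's inequality, except with probability $e^{-\Lambda}$,
$$w_{n+1}(h)\le r_he^\Lambda=w_1(h)e^{2\Lambda}.$$
Taking logarithms gives $\sum_t\log(1+u_t(h))\le2\Lambda+n\eta^2=3\Lambda$. Since $\log(1+u)\ge u\log2$ on $[0,1]$,
$$\sum_tu_t(h)\le5\Lambda.\tag{9}$$

Write $f_h(x_t)+U_t(h)=A_t+B_t$, where $A_t=I_tU_t(h)$. Let $\lambda=\eta/(4\sqrt{v_h})$. Then $|\lambda A_t|\le1/2$ and $\lambda^2A_t^2=u_t(h)/4$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, for each sign
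$$\mathbb E_t\exp\big(\pm\lambda(A_t-\mathbb E_tA_t)-u_t(h)/4\big)\le1.$$
By Ville's inequality and (9), except with a further probability $2e^{-\Lambda}$,
$$\Big|\sum_t(A_t-\mathbb E_tA_t)\Big|\le\frac{\Lambda+5\Lambda/4}{\lambda}=9n\eta\sqrt{v_h}.$$

When $I_t=0$ we have $p_t(x_t)=D(x_t)$. Therefore $|(1-I_t)U_t(h)|\le2$ and
$$\mathbb E_t[(1-I_t)U_t(h)^2]\le\mathbb E[\xi_h^2/D]\le4v_h.$$
Also $|f_h|\le1$ and $\mathbb Ef_h^2\le v_h$. Hence $|B_t|\le3$ and $\mathbb E_tB_t^2\le9v_h$.

Let $\lambda'=\eta/(3\sqrt{v_h})$, which is at most $1/3$ by (3). From $e^x\le1+x+x^2$ on $[-1,1]$ we obtain $\mathbb E_t\exp(\pm\lambda'(B_t-\mathbb E_tB_t))\le e^{\eta^2}$. So, except with probability $2e^{-\Lambda}$,
$$\Big|\sum_t(B_t-\mathbb E_tB_t)\Big|\le2\Lambda/\lambda'=6n\eta\sqrt{v_h}.$$
Adding the two deviations proves part 1. The total failure probability is at most $5|V|e^{-\Lambda}$.

**Part 2.** Fix $G\in\mathcal G$. Unrolling (8) gives $W_t=\beta^{t-1}W_1+(1-\beta)\sum_{i<t}\beta^{t-1-i}S_i$, so
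$$\sum_{t\le n}W_t\le nW_1+\sum_{t\le n}S_t.$$
By (7) and a rescaling of (6), except with probability $e^{-\Lambda}$,
$$\sum_{t\le n}S_t\le2n\sigma(G)+n\eta\max_{h\in G}\sqrt{v_h}.$$
Finally, $p_t\le q_t$ gives
$$\mathbb E_x\,p_t(x)\le\eta\,\mathbb E\max_h\frac{d_h}{\sqrt{v_h}}+\sum_hw_t(h)\frac{r_h}{v_h}.$$
Summing over $t$ and over the at most $|V|$ parts proves (5). ∎

### A.2 Proof of Main Theorem 1

Condition on the past at the start of epoch $k$. By (6), except with probability $2Ne^{-\Lambda_k}$, every $h\in H_k$ satisfies
$$\mathcal L(h,g_k)\le v_h\le4\mathcal L(h,g_k)+4\eta_k^2.\tag{10}$$
Then (3) holds, and we apply Lemma 3 to the second half of the epoch with $\mathcal G=\{H_k\}$. The total failure probability is at most $\sum_k8Ne^{-\Lambda_k}=\delta$. Assume from now on that no failure occurs.

**Pruning.** For all $h,h'\in H_k$, the difference $L(h)-L(h')$ is within $a_h+a_{h'}$ of $R(h)-R(h')$. Thus $h^*$ is never pruned, and $\mathcal F(g_k)\le\epsilon$ for all $k$.

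Let $h\in H_{k+1}$, and put $b=\max\{\mathcal L(h,g_k),\mathcal L(h^*,g_k)\}$. The pruning rule and (10) give
$$R(h)-R^*\le2a_h+2a_{h^*}\le120\eta_k\sqrt{b+\eta_k^2}.$$
Also $R(h)-R^*\le\mathcal L(h,h^*)\le2b$. Using the first bound if $b\ge\eta_k^2$ and the second otherwise, we obtain
$$R(h)-R^*\le170\,\eta_k\sqrt b.\tag{11}$$

Let $e_k=\max_{h\in H_k}R(h)-R^*$. We have $b\le1$, $\eta_{k-1}^2\le2\eta_k^2$ and $e_1\le1\le\eta_1$. So (11) gives
$$e_k\le241\eta_k\quad\text{for all }k.\tag{12}$$

**Parts 1 and 3.** Suppose $k\ge1$ epochs are complete at time $T$. Then $n_k>T/8$ and $2^k\le T$, so $\eta_k\le2\Delta_T$.

Apply (11) to $h=g_{k+1}$. The hypotheses $g_k$, $g_{k+1}$ and $h^*$ are all within $\epsilon$ of the teacher, so $b\le2\epsilon$. This proves part 1. They also all lie in $H_k$, so $b$ is at most the diameter of $H_k$. With (12), this proves the first claim of part 3.

For a metric loss, $\mathcal L(h,h')\le R(h)+R(h')$, so $b\le2R^*+2e_k$ in (11). Put $\psi_k=\eta_k\sqrt{R^*}+\eta_k^2$. Then
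$$e_{k+1}\le241\eta_k\big(\sqrt{R^*}+\sqrt{e_k}\big)\le241^2\psi_k+e_k/4.$$
Since $\psi_{k-1}\le2\psi_k$ and $e_2\le1\le\psi_1$, induction gives $e_{k+1}\le2\cdot241^2\psi_k$. This proves the second claim.

If no epoch is complete, then $T=1$. The claims then follow from $\Delta_1>1$ and $R(g_1)-R^*\le\mathcal L(g_1,h^*)\le\min\{1,2\epsilon\}$.

**Part 2.** Sums over $k$ below range over the epochs whose second half has begun by time $T$. Their first halves are complete, so
$$\sum_kn_k\le T,\qquad\sum_kn_k\eta_k=\sum_k\sqrt{n_k\Lambda_k}\le CT\Delta_T.\tag{13}$$

By (12), every $h\in H_k$ has $\rho(h,h^*)\le R(h)+R^*\le2R^*+241\eta_k$. In epoch $k$, the triangle inequality therefore gives
$$\mathbb E_x\,p_t(x)\le\mathbb ED\le2\theta(2R^*+241\eta_k).$$
At most $T/2$ of the first $T$ rounds lie in second halves. With (13), this proves the first label bound.

For the second bound, we claim that
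$$\mathbb E\max_{h\in H_k}d_h/\sqrt{v_h}\le5\sqrt{\bar\theta}.$$
The hypotheses with $v_h>1/\bar\theta$ contribute at most $\sqrt{\bar\theta}$. For $i\ge0$, consider those with $4^{-i-1}<\bar\theta v_h\le4^{-i}$. They lie within $4^{-i}/\bar\theta$ of $g_k$, and $\theta_{g_k}\le\bar\theta$. So the expected maximum of their $d_h$ is at most $4^{-i}$, and they contribute at most $2^{1-i}\sqrt{\bar\theta}$. Summing over $i$ proves the claim.

If $\eta_k\le1$, then $v_h\le8$ by (10). By (4), (5) and (12), epoch $k$ contributes at most
$$n_k\Big(5\sqrt{\bar\theta}\,\eta_k+2\kappa(R^*+241\eta_k)+\sqrt8\,\eta_k+8Ne^{-\Lambda_k}\Big)$$
to $\tau_T$. Here $8Ne^{-\Lambda_k}\le1/n_k\le\eta_k$. If $\eta_k>1$, the epoch contributes at most $n_k\le n_k\eta_k$. Summing with (13) completes the proof. ∎

### A.3 Proof of Main Theorem 2, Part 1

For $h\in V$ we have $\mathcal L(h,g)\le\mathcal F(h)+\mathcal F(g)\le r_h$. The choice of $n$ gives $\eta^2\le\alpha_j^2/(1800\epsilon_j)$ for every $j$, so $v_h\ge r_h\ge\eta^2$. Thus (3) holds.

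Let $G_j=\{h\in V:j(h)=j\}$. Partition $V$ into the sets $G_j$ for close $j$ and the union of all loose levels, discarding empty parts. With probability at least $1-(6N+1)e^{-\Lambda}\ge1-\delta$, Lemma 3 holds and, by (6), the number of queries is at most $2\tau+\Lambda$. We work on this event.

**Error.** We have $15\eta\sqrt{v_h}=\alpha_{j(h)}/2$ and $h^*\in V$. Therefore
$$R(\hat h)-R(g)\le L(\hat h)+\tfrac12\alpha_{j(\hat h)}\le L(h^*)+\tfrac12\alpha_{j(h^*)}\le R^*-R(g)+\alpha_{j(h^*)}.$$

**Labels.** If $G_j$ is nonempty, then $G_j$ and $g$ lie within $\epsilon_j$ of the teacher. Hence
$$\sigma(G_j)\le\mathbb E\max_{h\in G_j}d_h\le2\vartheta\epsilon_j.\tag{14}$$

The first term of (5) equals $30\Lambda\,\mathbb E\max_hd_h/\alpha_{j(h)}$. By (14) and $\alpha_j\le\epsilon_j$, a close level contributes at most $60\Lambda K_j$ to it. By (14) and $d_h\le1$, the loose levels together contribute at most $60\Lambda K'$.

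In the second term of (5), $nr_h/v_h=1800\Lambda\epsilon_{j(h)}/\alpha_{j(h)}^2$. For a close level, the last bracket is at most
$$4\vartheta\epsilon_j+\alpha_j/30+2\epsilon_j/7\le5\vartheta\epsilon_j.$$
This part therefore costs at most $C\Lambda K_j$.

For the union of the loose levels, use (4) and $R(g)\le R^*+2\epsilon\le3\nu$. The last bracket is at most
$$6\kappa\nu+\alpha_J/30+2\epsilon_J/7\le7\kappa\nu.$$
This part costs at most $C\kappa\Lambda\max_{j\text{ loose}}K_j$.

Since $K\ge1$, the number of queries is at most $C(\kappa K+K')\log(N/\delta)$ on the good event. Stopping the algorithm if it would exceed this budget makes the bound hold surely. Only this stopping rule uses $\nu$ and $\vartheta$. ∎

### A.4 Proof of Main Theorem 2, Part 2

We allow the learner to query any point and receive an independent label. Such a learner can simulate the stream when it knows the marginal. We may assume that it halts with a finite expected number of queries. Let $M=2^{\lfloor(\log_2N)/2\rfloor}$, so that $M\ge2^{10}$ and $\sqrt N/2<M\le\sqrt N$.

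**Cells.** Select all close levels and, if there is a loose level, one loose level with the largest $K_j$. For each selected level $j$, create
$$k_j=\lfloor\min\{\vartheta/4,\nu/\epsilon_j\}\rfloor\ge\tfrac18\min\{\vartheta,\nu/\epsilon_j\}$$
disjoint cells. Each has mass $\mu=\epsilon_j/4$ and a bias parameter $\gamma=200\alpha_j/\epsilon_j\le1/2$. Note that $\mu\gamma=50\alpha_j$.

Since the levels grow geometrically, the total mass of the cells is at most $\nu/8+\nu/4$. The remaining mass lies on one point where all hypotheses have zero loss.

The class contains $h^{\mathcal T}$ and at most $M$ further hypotheses per cell. Each of these differs from the teacher only in its own cell and has $\mathcal F\in[3\mu/4,\mu]$. Consequently:

- $|\mathcal H|\le1+M\vartheta J/4\le N$.
- $R^*\le R(h^{\mathcal T})\le\nu$, and $\epsilon\le\epsilon_J$.
- A ball of radius $r$ around the teacher involves only cells with $\mu\le4r/3$. Their total mass is at most $2(\vartheta/4)(4r/3)\le\vartheta r$, so $\theta_{h^{\mathcal T}}\le\vartheta$.

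So all instances below are admissible. Within each construction they share the marginal, the class and the teacher, and hence also the feedback.

**Reduction to testing.** The labels in a cell will be either *null* or *planted*, possibly with a hidden parameter drawn independently for each cell. Under $P_0$ all cells are null. Under $P_i$ only cell $i$ is planted. Let $T_i$ be the number of queries in cell $i$, and let $j$ be its level.

Each construction provides an event $E_i$, determined by the output, with the following two properties for all values of the hidden parameters.

- If all cells are null, the teacher is optimal, and $E_i$ implies excess error greater than $\alpha_j$.
- If only cell $i$ is planted, $h^*$ is a hypothesis of that cell, and $E_i^c$ implies excess error greater than $\alpha_j$.

In both situations the applicable target is at most $\alpha_j$. Hence, even conditionally on the hidden parameters,
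$$P_0(E_i)\le\delta,\qquad P_i(E_i^c)\le\delta.\tag{15}$$

In every construction, a null label and a planted label at the same point differ at most in one independent sign, whose mean changes between $\gamma$ and $-\gamma$. Their $\chi^2$ divergence, and hence their KL divergence, is at most $4\gamma^2/(1-\gamma^2)\le6\gamma^2$.

Fix a null instance and a planted instance that agree outside cell $i$. By the chain rule, the KL divergence of the transcripts is at most $6\gamma^2$ times the null expectation of $T_i$. The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. Applying it with (15), and averaging over null instances, gives
$$\mathbb E_0T_i\ge\frac{\log(1/(4\delta))}{6\gamma^2}.\tag{16}$$
In cases (a) and (b) we also prove
$$\mathbb E_0T_i\ge c\,\gamma^{-2}\log M.\tag{17}$$
The sum of $\gamma^{-2}$ over all cells is at least $cK$. Summing (16) and (17) over the cells therefore proves the theorem. It remains to give the constructions and to prove (17).

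**Binary loss, arbitrary learners.** The teacher predicts $+1$ everywhere. A cell is a single point, and its one hypothesis predicts $-1$ there. The label mean is $\gamma$ if the cell is null and $-\gamma$ if it is planted. Let $E_i$ be the event that the output is $-1$ at this point. A wrong choice costs $\mu\gamma>\alpha_j$, so both properties hold and (16) applies.

**Case (a): construction.** Let $m=2\log_2M$. Identify $\mathbb F_2^m$ with $\{\pm1\}^m$ and with the subsets of $[m]$. By the entropy bound, a Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points.

A uniformly random linear map $\mathbb F_2^{m/2}\to\mathbb F_2^m$ sends some nonzero vector into this ball around zero with probability at most $2^{-0.03m}<1$. So there is a subspace $\mathcal C^\perp$ of dimension $m/2$ whose nonzero elements have weight greater than $m/10$. Its dual $\mathcal C$ has $M$ elements.

The balls of radius $m/10$ around $\mathcal C$ cover at most $2^{0.97m}<2^m$ points. So some coset $\mathcal C'$ is at distance greater than $m/10$ from $\mathcal C$.

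The teacher predicts $+1$ everywhere. A cell with hidden vector $\zeta\in\{\pm1\}^m$ consists of:

- one point of mass $\mu/2$ with label mean $0.45\gamma$;
- points $(s,b)\in[m]\times\{\pm1\}$, each of mass $\mu/(4m)$, with label mean $-\gamma b\zeta_s$.

For each $\omega\in\mathcal C$, the hypothesis $h_\omega$ predicts $-1$ at the first point and at the $m$ points $(s,\omega_s)$. Then $\mathcal F(h_\omega)=3\mu/4$ and
$$R(h_\omega)-R(h^{\mathcal T})=\frac{\mu\gamma}4\Big(0.9-\frac{\langle\omega,\zeta\rangle}m\Big).$$

In a null cell, $\zeta$ is uniform on $\mathcal C'$. Then $\langle\omega,\zeta\rangle<0.8m$, so every $h_\omega$ is worse than the teacher by more than $\mu\gamma/40>\alpha_j$. In a planted cell, $\zeta$ is uniform on $\mathcal C$, and $h_\zeta$ is better than the teacher by $\mu\gamma/40$. For a proper learner, both properties hold with $E_i$ the event that the output is a hypothesis of cell $i$.

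**Case (a): proof of (17).** Let $t_s$ count the queries at $(s,\pm1)$ in cell $i$. Let $Y_s$ be the sum of $-by$ over these queries. Each summand is a sign with mean $\gamma\zeta_s$. Put $\lambda=\operatorname{artanh}\gamma\le2\gamma$ and $\pi_s=\tanh(\lambda Y_s)$.

Fix the learner's random seed and a complete transcript. As a function of $\zeta$, the probability of the transcript is proportional to $\prod_se^{\lambda\zeta_sY_s}$, and hence to $\prod_s(1+\zeta_s\pi_s)$. The average of the last product over $\mathcal C$, or over $\mathcal C'$, has the form
$$1+\sum_{\emptyset\ne S\in\mathcal C^\perp}\pm\prod_{s\in S}\pi_s.\tag{18}$$

Let $\mathcal B$ be the event that $\sum_s\pi_s^2\le c_0m$, where $c_0=2^{-20}/10$. On $\mathcal B$, the AM–GM inequality and $|S|>m/10$ give
$$\prod_{s\in S}|\pi_s|\le(c_0m/|S|)^{|S|/2}\le2^{-10|S|}\le2^{-m}.$$
There are fewer than $2^{m/2}$ terms in the sum, so both versions of (18) lie in $[1/2,3/2]$. Thus $P_0\le3P_i$ on $\mathcal B$. By (15),
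$$P_0(\mathcal B)\le P_0(E_i)+3P_i(E_i^c)\le4\delta\le\tfrac12.$$
It follows that $\mathbb E_0\sum_s\pi_s^2\ge c_0m/2$.

For an upper bound on the same quantity, write $Y_s=Z_s+\gamma\zeta_st_s$. Given the hidden parameters, $Z_s$ is a stopped martingale with $\mathbb EZ_s^2\le\mathbb Et_s$. Using $\min\{1,x^2\}\le x$ for $x\ge0$,
$$\pi_s^2\le\min\{1,\lambda^2Y_s^2\}\le2\lambda^2Z_s^2+2\lambda\gamma t_s.$$
Hence $\mathbb E_0\sum_s\pi_s^2\le12\gamma^2\,\mathbb E_0T_i$. The two bounds together prove (17).

**Case (b): construction.** Let $\mathcal Z=\mathcal Y=\{0,1,\dots,M\}\cup\{\pm1\}^M$. For a sign vector $y$ and $z\in[M]$, define symmetrically
$$\ell(0,y)=3/4,\qquad\ell(z,y)=(3-y_z)/4.$$
All other pairs of distinct elements have distance $1$. Every nonzero distance lies in $[1/2,1]$, so $\ell$ is a metric.

The teacher predicts $0$ everywhere. A cell is a single point, and its $M$ hypotheses predict $1,\dots,M$ there. Each has $\mathcal F=\mu$. The label is a vector of independent signs. In a null cell all signs have mean $-\gamma$. In a planted cell one uniformly chosen hidden coordinate has mean $\gamma$ instead.

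At this point, the prediction $0$ has conditional risk $3/4$. The planted coordinate has risk $(3-\gamma)/4$, and every other coordinate has risk $(3+\gamma)/4$. Predicting a vector has risk at least $1-(3/4)^M\ge(3+\gamma)/4$.

So under both $P_0$ and $P_i$, the hypothesis $h^*$ is optimal at every point among all predictions. Let $E_i$ be the event that the output is not $0$ in cell $i$. Both properties hold for arbitrary learners, because $\mu\gamma/4>\alpha_j$.

**Case (b): proof of (17).** Generate in advance an infinite sequence of labels for each cell. Let $n_0=\lfloor\log M/(12\gamma^2)\rfloor$, and consider the first $n_0$ labels of cell $i$.

Their likelihood ratio between $P_i$ and $P_0$ is an average of $M$ coordinate ratios. Under $P_0$ these are independent, with mean one and second moment at most $(1+6\gamma^2)^{n_0}\le\sqrt M$. The $\chi^2$ divergence is therefore at most $M^{-1/2}$, and the total variation distance is at most $1/4$.

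The event $E_i^c\cap\{T_i\le n_0\}$ is determined by these labels, the labels of the other cells, and the learner's seed. By (15),
$$P_0(T_i\le n_0)\le P_0(E_i)+P_i(E_i^c)+\tfrac14\le\tfrac12.$$
Thus $\mathbb E_0T_i\ge(n_0+1)/2$, which proves (17). ∎

### A.5 A Loss without an Imputation Constant

Let $\ell(z,y)=zy$ on $\{0,1\}^2$, and let the marginal be uniform on $[k]$. Let $h_i$ be the indicator of the point $i$, and let the teacher be $h_1$. Put $\gamma=4k\alpha$, assume $\gamma\le1/2$, and take $\delta=1/8$.

The label equals $1$ with probability $1/2$ at the point $1$. At any other point, this probability is $(1+\gamma)/2$ if the point is null and $(1-\gamma)/2$ if it is planted. Then $R^*\le1/k$ and $\epsilon\le2/k$.

A proper learner with excess error at most $\alpha$ satisfies (15) with $E_i=\{\hat h=h_i\}$ for $i\ge2$. By (16), it needs $\Omega(1/(k\alpha^2))$ labels. With $\epsilon=\nu=2/k$, this exceeds $\epsilon\nu\alpha^{-2}\log k$ by a factor of order $k/\log k$.

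## References

- S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.
- V. B. Balachandran. Pay only for disagreement: certified no-regression verdicts for model updates with matching label-complexity bounds. arXiv:2609.17560, 2026.
- A. Beygelzimer, S. Dasgupta, J. Langford. Importance weighted active learning. *ICML*, 2009.
- X. Cao, Y. Guo, I. W. Tsang, J. T. Kwok. Black-box generalization of machine teaching. arXiv:2206.15205, 2022.
- R. Castro, F. Hellström, T. van Erven. Adaptive selective sampling for online prediction with experts. *NeurIPS*, 2023.
- H. Chen, Y. He, C. Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264, 2023.
- Y. Chen et al. Improved adaptive algorithm for scalable active learning with weak labeler. arXiv:2211.02233, 2022.
- C. Cortes, G. DeSalvo, C. Gentile, M. Mohri, N. Zhang. Active learning with disagreement graphs. *ICML*, 2019.
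- S. Dasgupta, D. Hsu, C. Monteleoni. A general agnostic active learning algorithm. *NeurIPS*, 2007.
- S. Dasgupta, D. Hsu, S. Poulis, X. Zhu. Teaching a black-box learner. *ICML*, 2019.
- S. Hanneke. Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*, 2014.
- S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
- T.-K. Huang, A. Agarwal, D. Hsu, J. Langford, R. Schapire. Efficient and parsimonious agnostic active learning. *NeurIPS*, 2015.
- M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.
- W. Liu, B. Dai, X. Li, Z. Liu, J. Rehg, L. Song. Towards black-box iterative machine teaching. *ICML*, 2018.
- S. Mannor, J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
- J. Robins, A. Rotnitzky, L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.
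- C. Zhang, K. Chaudhuri. Active learning from weak and strong labelers. *NeurIPS*, 2015.
- T. Zrnic, E. Candès. Active statistical inference. *ICML*, 2024.
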